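\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HarR}{\mathit{HarR}}
\newcommand{\FairR}{\mathit{FairR}}
\DeclareMathOperator{\gap}{gap}

\title{Constant Revenue Regret with Logarithmic Inequity\\ for Online Cake Division in Adversarial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online cake division model of Ghodsi and Mirfakhar, an owner assigns $T$ pieces to $n$ agents and learns only what each recipient pays. They showed that she cannot both keep the agents' totals close and compete in revenue with the best single agent. We ask what revenue a fair owner can secure instead. The right benchmark is the sum of the harmonic means of the valuations of the pieces. It is the revenue of a clairvoyant who splits every piece equitably, and no larger per-piece benchmark is attainable. Against an oblivious adversary, we give a bandit algorithm whose expected revenue is at least this benchmark minus $1/T$. Any two agents' totals differ by $O(n+\log T)$ at all times with probability one, and the Fairness Regret is $O(n+\sqrt{n\log T})$. Against an adaptive adversary, and for deterministic algorithms, the picture is exponentially worse: the optimal regret at gap $F$ is $\Theta(T/F)$, with absolute constants, for all $2\le F=O(\sqrt{T/n})$. Our main algorithm runs two independent teams of random tokens. Each team repairs the imbalance created by the other, which leaves the allocation probabilities essentially unchanged.
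\end{abstract}

\noindent\textbf{Keywords:} cake division $\cdot$ equitability $\cdot$ adversarial bandits $\cdot$ harmonic mean $\cdot$ constant regret

\section{Introduction}
A division of a cake is equitable if all agents assign the same value to their own shares. Ghodsi and Mirfakhar \cite{gm} studied this requirement in an online market. The pieces arrive one at a time, and the owner must choose a recipient before learning any valuation. The recipient pays its value, and this payment is the owner's only feedback. The owner wants a large revenue and a small \emph{gap} between the largest and the smallest total value received by an agent.

Each goal is attainable alone. EXP3 \cite{auer} competes with the best single agent, and the rule Allocate to Min, which always serves the poorest agent, keeps the gap at most $1$. The goals conflict when one agent values the cake much more than the others. The response in \cite{gm} is to keep the benchmark and restrict the adversary to so-called Fine Environments. We leave the adversary unrestricted and ask:
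\begin{quote}
\emph{How much revenue can an owner guarantee if she has to be fair on every sequence of valuations?}
\end{quote}

There is a natural candidate. Suppose the owner knew the values $v_1,\dots,v_n$ of a piece and could split it further. She would give agent $i$ a fraction proportional to $1/v_i$, and collect the harmonic mean $H(v)=n/\sum_i v_i^{-1}$. Theorem~\ref{thm:benchmark} shows that no larger per-piece benchmark is compatible with a sub-linear gap. Our owner can neither see the values nor split the piece, and Allocate to Min may earn only about a $1/n$ fraction of this benchmark.

Our main result, Theorem~\ref{thm:main}, is that these handicaps cost almost nothing when the valuations are fixed in advance. The expected revenue is at least the benchmark minus $1/T$, and the gap never exceeds $O(n+\log T)$. We also determine what happens when the adversary can react to the allocation. The table summarizes the results.

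\begin{center}
\begin{tabular}{llll}
\hline
Adversary & Gap & Regret to $\sum_t H(v_t)$ & Result\\
\hline
Oblivious & $O(n+\log T)$ always, & at most $1/T$ & Theorem~\ref{thm:main}\\
 & $O(n+\sqrt{n\log T})$ in expectation & & \\
Adaptive & at most $F$ always & at most $6T/(F-1)$ & Theorem~\ref{thm:soft}\\
Adaptive & at most $F$ in expectation & at least $T/(576F)$ & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}
\end{center}

The last line holds for $1\le F\le\sqrt{T/(162n)}$, and it also applies to deterministic owners facing fixed sequences. So for fixed $n$, the best simultaneous bound on the expected gap and the regret is $\Theta(\sqrt T)$ against an adaptive adversary and $O(\sqrt{\log T})$ against an oblivious one.

We first treat revenue and fairness with separate algorithms. We then prove the impossibility result, and finally construct the algorithm that achieves both goals.

\subsection{Related Works}
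The closest work on blind decisions is online learning with global costs, introduced by Even-Dar, Kleinberg, Mannor and Mansour \cite{ekmm} and developed in \cite{mps,kwon}. There a learner splits each job before seeing its loads and then observes all of them. The best static split for the makespan is inversely proportional to the total loads, so harmonic means appear there too. The benchmark differs from ours, the bounds are polynomial in $T$, and no gap constraint is imposed. Kesselheim and Singla \cite{ks} obtain competitive ratios for vector costs with bandit feedback.

In online fair division, Kawase and Sumita \cite{kawase} study max-min allocation when values are shown on arrival. Harada, Ito and Sumita \cite{his} and Procaccia, Schiffer and Zhang \cite{psz} allow bandit feedback, with values drawn from fixed distributions.

Separations between adaptive and oblivious adversaries are known for online discrepancy and envy. The adaptive rate is of order $\sqrt T$ \cite{spencer,benade}, while the oblivious rate is logarithmic \cite{als}, and in fact of order $\sqrt{\log T}$ \cite{krr,hpvx}. See also \cite{ctw} for other fairness notions. The discrepancy algorithms choose a recipient after inspecting the arriving vector. We obtain a separation of the same size although the vector is hidden at decision time and only one coordinate is ever revealed. We know of no earlier algorithm that attains our benchmark with polylogarithmic regret and gap in this model.

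Several ingredients are borrowed. Our token rule is a mirror image of Zelen's play-the-winner rule \cite{zelen}. The corrections use a biased coin in the spirit of Efron \cite{efron}, together with importance weights \cite{auer}. Using two independent halves to remove a bias is the idea behind cross-fitting \cite{cross}. Algorithm~\ref{alg:soft} is a truncated form of inverse-gap weighting \cite{abelong}. The analysis uses Khas'minskii's moment argument \cite{khas}, perturbed Lyapunov functions \cite{kushner} and exponential drift bounds \cite{hajek}; we prove the versions we need.

\section{Notation and Preliminaries}
Throughout, $n,T\ge2$. We write $\delta_i$ for the $i$th unit vector of $\mathbb R^n$, $\one$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. For $z\in\mathbb R^n$, let $\bar z$ be the average of its coordinates, and put
$$\tilde z=z-\bar z\one,\qquad \gap(z)=\max_i z(i)-\min_i z(i).$$
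The gap is a seminorm, and $\gap(z)\le2\|\tilde z\|$. All constants hidden in $O(\cdot)$ are absolute.

\subsection{Adversarial Bandit Setting}
The piece of round $t$ has a valuation vector $v_t\in[0,1]^n$. The owner picks an agent $a_t$, then observes and earns $v_t(a_t)$. The agents' totals are
$$u_t=\sum_{s\le t}v_s(a_s)\,\delta_{a_s}.$$
An \emph{oblivious} adversary fixes $v_1,\dots,v_T$ in advance. An \emph{adaptive} adversary may choose $v_t$ as a function of $a_1,\dots,a_{t-1}$. When the round is clear, we write $v_i$ for $v_t(i)$.

\subsubsection{Fairness Regret}
As in \cite{gm}, the Fairness Regret $\FairR_T$ is $\E\gap(u_T)$ minus the smallest gap of an offline allocation. Allocate to Min shows that the latter is at most $1$. Hence
$$\E\gap(u_T)-1\le \FairR_T\le\E\gap(u_T),$$
and we work with the gap directly.

\subsubsection{Harmonic Revenue Regret}
Let $H(v)=n/\sum_i v_i^{-1}$, with $H(v)=0$ if some $v_i$ is zero. Define
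$$\HarR_T=\E\sum_{t=1}^T\bigl(H(v_t)-v_t(a_t)\bigr).$$

\begin{theorem}\label{thm:benchmark}
Fix $n$ and a function $\beta:[0,1]^n\to\mathbb R$. Suppose that on every fixed sequence some policy has $\E\gap(u_T)=o(T)$ and expected revenue at least $\sum_t\beta(v_t)-o(T)$. Then $\beta\le H$ everywhere.
\end{theorem}
\begin{proof}
Let $v_t=v$ in all rounds. If $v$ is positive, then $\sum_i u_T(i)/v_i=T$, so $\min_i u_T(i)\le TH(v)/n$. If $v$ has a zero coordinate, this bound holds trivially. The revenue is therefore at most $TH(v)+n\gap(u_T)$. Take expectations and divide by $T$.
\end{proof}

\section{Independent Algorithms}
\subsection{Revenue Maximizing Algorithm}
We begin with a rule that attains the benchmark exactly but does not control the realized gap.

\subsubsection{Pass the Token}
\begin{algorithm}[h]
\caption{Pass the Token}\label{alg:token}
\begin{algorithmic}
\State Place a token on a uniformly random agent
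\For{$t=1,\dots,T$}
\State Give the piece to the holder $i$ of the token and observe $v_i$
\State With probability $v_i$, move the token to a uniformly random agent (possibly $i$)
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Regret Analysis}
We allow the token to jump with probability $\alpha v_i$, since slower tokens are needed later.

\begin{theorem}\label{thm:token}
Fix $\alpha\in(0,1]$ and any finite sequence $v_1,\dots,v_T$. Suppose a token starts at a uniform position and, in round $t$, jumps from $i$ to a uniform agent with probability $\alpha v_t(i)$. Let $x_t$ be its law after round $t$. Then
$$\sum_{t=1}^T x_{t-1}\cdot v_t\ \ge\ \sum_{t=1}^T H(v_t).$$
In particular, Algorithm~\ref{alg:token} has $\HarR_T\le0$ against an oblivious adversary.
\end{theorem}
\begin{proof}
Consider one round, and put $x=x_{t-1}$, $y_i=x_iv_i$ and $h=H(v_t)/n$. Then $x_t=x-\alpha\tilde y$. We claim that
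\begin{equation}\label{eq:square}
x\cdot y-h\ \ge\ \|y-h\one\|^2\ \ge\ \|\tilde y\|^2 .
\end{equation}
If $v_t$ is positive, expanding the square gives $x\cdot y-h=\sum_i(y_i-h)^2/v_i$, and $v_i\le1$. Otherwise $h=0$, and $x\cdot y\ge\|y\|^2$ because $0\le y_i\le x_i$. This proves \eqref{eq:square}. It follows that
$$\|x_t\|^2-\|x_{t-1}\|^2=-2\alpha(x\cdot y-\bar y)+\alpha^2\|\tilde y\|^2\le2\alpha(\bar y-h)=\frac{2\alpha}{n}\bigl(x_{t-1}\cdot v_t-H(v_t)\bigr).$$
Sum over $t$. The left side sums to a nonnegative number, because the uniform law has the smallest norm among all laws.
\end{proof}

The realized allocation can be unfair. For $n=2$ and $v_t=\one$, the recipients are independent and uniform, so the expected gap has order $\sqrt T$.

\subsection{Fairness Minimizing Algorithm}
Allocate to Min has the opposite defect. It is deterministic, so a fixed sequence can give value $\varepsilon$ to the agent about to be served and value $1$ to all others. The owner then earns $\varepsilon$ per round, while $H(v_t)=n\varepsilon/(1+(n-1)\varepsilon)$. A randomized version does better, even against an adaptive adversary.

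\subsubsection{Soft Allocate to Min}
For a parameter $K>0$, let $\varphi(s)=\max\{K/s-1,0\}$ for $s>0$. As $c$ increases to $\min_i u(i)$, the sum $\sum_i\varphi(u(i)-c)$ increases continuously from $0$ to $\infty$, strictly where it is positive. Let $c(u)$ be the unique point where it equals $n$.

\begin{algorithm}[h]
\caption{Soft Allocate to Min}\label{alg:soft}
\begin{algorithmic}
\For{$t=1,\dots,T$}
\State Give the piece to agent $i$ with probability $\varphi\bigl(u_{t-1}(i)-c(u_{t-1})\bigr)/n$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Regret Analysis}
\begin{theorem}\label{thm:soft}
Against every adaptive adversary, Algorithm~\ref{alg:soft} has $\gap(u_t)\le K+1$ for all $t$, and
$$\HarR_T\le\frac6K\,\E\sum_{t=1}^TH(v_t)\le\frac{6T}{K}.$$
\end{theorem}
\begin{proof}
A recipient $i$ satisfies $u(i)<c(u)+K<\min_j u(j)+K$. This gives the bound on the gap.

Let $\Gamma(s)=\int_s^\infty\varphi$, which is convex, and define
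$$\Phi(u)=\max_{c<\min_i u(i)}\Bigl[nc-\sum_i\Gamma(u(i)-c)\Bigr].$$
The maximum is attained at $c(u)$. By Jensen's inequality, $\Phi(u)\le\Phi(\bar u\one)=\Phi(0)+n\bar u$. So the revenue is at least $\Phi(u_T)-\Phi(0)$. It suffices to show that each round increases $\Phi$ by at least $(1-6/K)H(v_t)$ in conditional expectation.

Put $s_i=u(i)-c(u)$, $f_i=\varphi(s_i)$ and $h=H(v_t)$. Keeping $c$ fixed shows that serving $i$ increases $\Phi$ by at least $I_i=\int_{s_i}^{s_i+v_i}\varphi\ge0$. We may therefore assume $h>0$. We claim that
\begin{equation}\label{eq:soft}
f_iI_i+\frac{h^2}{v_i}\ \ge\ 2f_ih-\frac{3h(1+f_i)}{K}.
\end{equation}
This is clear if $f_i=0$. Otherwise $\varphi(s_i+r)\ge f_i-(1+f_i)^2r/K$ for $r\ge0$, by convexity of $K/s$. Let $v'=\min\{v_i,2h/f_i\}$. Then $f_iv'\le2h$ and $(1+f_i)v'\le3$, so
$$f_iI_i\ \ge\ f_i^2v'-\frac{f_i(1+f_i)^2v'^2}{2K}\ \ge\ f_i^2v'-\frac{3h(1+f_i)}{K}.$$
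Moreover $f_i^2v'+h^2/v_i\ge2f_ih$. If $v'=v_i$, this is the AM--GM inequality, and otherwise $f_i^2v'=2f_ih$. This proves \eqref{eq:soft}.

Now average \eqref{eq:soft} over $i$. The average of $f_i$ is $1$ and the average of $h^2/v_i$ is $h$. We obtain $\frac1n\sum_i f_iI_i\ge h-6h/K$, as required.
\end{proof}

\section{Fair Revenue Maximizing Algorithm}
\subsection{Impossibility}
The trade-off of Theorem~\ref{thm:soft} is optimal against an adaptive adversary.

\begin{theorem}\label{thm:lower}
Let $1\le F\le\sqrt{T/(162n)}$. If a policy has $\E\gap(u_T)\le F$ against every adaptive adversary, then some adaptive adversary forces
$$\HarR_T\ge\frac{T}{576F}.$$
This holds even if the owner sees $v_t$ before choosing $a_t$. For deterministic policies, the statement holds with oblivious adversaries in place of adaptive ones.
\end{theorem}
\begin{proof}
Let $K=4F$. As long as $\gap(u_{t-1})\le2F$, the adversary plays
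$$v_t(i)=\frac1{2(1-z_i)},\qquad z=\tilde u_{t-1}/K .$$
Afterwards it plays zero vectors. Let $\sigma$ be the number of rounds of the first kind. In these rounds $|z_i|\le1/2$, so $v_t(i)\in[1/3,1]$. Also $\sum_iz_i=0$, so $H(v_t)=1/2$.

Let $Q_t=\|\tilde u_t\|^2$. If $t\le\sigma$ and agent $i$ is served, then $Q_t-Q_{t-1}=2Kz_iv_i+(1-1/n)v_i^2$. Whichever agent this is,
$$v_i-\frac{Q_t-Q_{t-1}}{2K}=\frac12-\frac{(1-1/n)v_i^2}{2K}\le H(v_t)-\frac1{36K}.$$
Summing over $t\le\sigma$ gives
$$\sum_{t=1}^T\bigl(H(v_t)-v_t(a_t)\bigr)\ge\frac{\sigma}{36K}-\frac{Q_T}{2K}.$$
The final gap is at most $2F+1\le3F$, so $Q_T\le9nF^2/4\le T/72$. If $\sigma<T$, the final gap exceeds $2F$. By Markov's inequality this has probability at most $1/2$, so $\E\sigma\ge T/2$. Hence $\HarR_T\ge T/(144K)$. Against a deterministic policy, the whole sequence can be computed in advance.
\end{proof}

\subsection{Cross Audit}
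From now on the sequence $v_1,\dots,v_T$ is fixed. Theorem~\ref{thm:token} depends only on the unconditional probabilities of serving each agent. We would like to repair the realized imbalance without changing these probabilities. A correction that is linear in a mean-zero error seems suitable. The difficulty is that a token's position is correlated with the error it has created, so such a correction is biased.

We therefore use two teams, $A$ and $B$, of two tokens each. Every team keeps a \emph{ledger} in $\mathbb R^n$. A team enters the imbalance caused by its own tokens in the \emph{other} team's ledger, and steers its allocations to flatten its own ledger. Each team thus corrects errors that average out given its own movements.

\begin{algorithm}[h]
\caption{Cross Audit, with an integer parameter $R$}\label{alg:audit}
\begin{algorithmic}
\State Place the four tokens independently and uniformly on agents
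\State Set each team's ledger to $2\delta_{i}+2\delta_{i'}$, where $i,i'$ hold the other team's tokens
\For{$t=1,\dots,T$}
\State Choose the active team uniformly; let $j,k$ hold its first and second token
\State Let $\ell$ be its ledger and $\ell'$ the other ledger
\State Choose the mode uniformly from \{move, correct\}
\If{the mode is move}
\State Select one of the team's tokens uniformly; serve its holder $i$ and observe $v_i$
\State $\ell'\gets\ell'+v_i\delta_i$
\State With probability $v_i$: move this token to a uniform agent $i'$ and set $\ell'\gets\ell'+2(\delta_{i'}-\delta_i)$
\Else
\State $\theta_t\gets(\ell(j)-\ell(k))/(4R)$
\State Select the first token with probability $(1-\theta_t)/2$, and otherwise the second
\State Let $p$ be the probability of the selected token; serve its holder $i$ and observe $v_i$
\State $\ell'\gets\ell'+\frac{v_i}{2p}\,\delta_i$ \quad and \quad $\ell\gets\ell+\bigl(v_i-\frac{v_i}{2p}\bigr)\delta_i$
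\EndIf
\State If $\|\tilde\ell\|>R$ or $\|\tilde\ell'\|>R$, switch to Allocate to Min for all remaining rounds
\EndFor
\end{algorithmic}
\end{algorithm}

Before the switch, $|\theta_t|\le1/2$ and $p\in[1/4,3/4]$, so the algorithm is well defined. It observes only the recipient's value.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that Cross Audit with $R=\lceil C_0(n+\ln T)\rceil$ satisfies the following on every fixed sequence in $[0,1]^n$.
\begin{enumerate}
\item[(a)] $\HarR_T\le1/T$.
\item[(b)] With probability one, $\gap(u_t)\le4R+28$ for all $t\le T$.
\item[(c)] $\FairR_T\le\E\gap(u_T)=O\bigl(n+\sqrt{n\log T}\bigr)$.
\end{enumerate}
\end{theorem}

\subsection{Regret Analysis}
Let $\tau$ be the round at whose end the switch occurs, with $\tau=\infty$ if there is none. We analyze the \emph{continued process}, which never switches and uses $\theta_t=0$ for $t>\tau$. It agrees with the algorithm through round $\tau$. All lemmas below concern this process.

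We generate it from the following independent sources:
\begin{itemize}
\item the initial positions and the active teams $S_1,\dots,S_T$;
\item for each round $t$, seeds $\omega_t^A$ and $\omega_t^B$, of which the active team's seed determines the mode and all choices in move mode;
\item for each round $t$, a seed $\zeta_t$ for the selection in correct mode.
\end{itemize}
Let $\F_t$ be generated by the initial positions and the sources of the first $t$ rounds, and write $\E_t=\E[\,\cdot\mid\F_t]$. Tokens $1,2$ belong to $B$ and tokens $3,4$ to $A$. The position of token $r$ after round $t$ is $X^r_t$. We state the lemmas for the ledger $\ell^B$; by symmetry they also hold for $\ell^A$.

Given $\F_{t-1}$, a token at $i$ jumps with probability $v_t(i)/8$, and at most one token jumps in a round. The two updates of the algorithm preserve the identity
\begin{equation}\label{eq:ledger}
u_t=\ell^A_t+\ell^B_t-2\sum_{r=1}^4\delta_{X^r_t}.
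\end{equation}
A ledger changes by at most $5$ in $\ell_1$-norm per round.

\subsubsection{The Corrections Are Almost Unbiased}
\begin{lemma}\label{lem:mean}
Condition on $\F_{t-1}$. Given $S_t=A$, the expected change of $\ell^B$ is a multiple of $\one$. A move round of $B$ does not change $\ell^B$. Given that $t$ is a correction round of $B$, the expected change is $-\frac{\theta_t}{2}(v_j\delta_j-v_k\delta_k)$.
\end{lemma}
\begin{proof}
Suppose $S_t=A$, and consider a token of $A$ with holder $i$. Its contribution to the expected change is
$$\frac14\Bigl(v_i\delta_i+2v_i\Bigl(\frac{\one}{n}-\delta_i\Bigr)\Bigr)+\frac12\,p\,\frac{v_i}{2p}\,\delta_i=\frac{v_i}{2n}\one .$$
In a correction round of $B$, a token of $B$ with holder $i$ and selection probability $p$ contributes $(p-\frac12)v_i\delta_i$.
\end{proof}

\begin{lemma}\label{lem:revenue}
If $R\ge2$, Cross Audit has $\HarR_T\le T^3\,\Prob(\tau\le T)$.
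\end{lemma}
\begin{proof}
Let $j,k$ denote the holders of the active team's tokens. The expected revenue of the continued process is
\begin{equation}\label{eq:revenue}
\E\sum_t\frac{v_j+v_k}2\;-\;\E\sum_{t\text{ correction round}}\theta_t\,\frac{v_j-v_k}{2}.
\end{equation}
Condition on $S_1,\dots,S_T$. On the rounds of its team, each token is the chain of Theorem~\ref{thm:token} with $\alpha=1/4$. Applying that theorem to each token shows that the first term of \eqref{eq:revenue} is at least $\sum_tH(v_t)$.

For the second term, let $\G$ be generated by all $S_t$, all $\omega^B_t$, and the initial positions of the tokens of $B$. The modes and token positions of $B$ in all rounds are $\G$-measurable. Define
$$m_t=\E[\ell^B_t\mid\G],\qquad \pi=\Prob(\tau\le T\mid\G).$$
The seeds $\omega^A_t$ and $\zeta_t$ are independent of $\G$ and $\F_{t-1}$ jointly. So Lemma~\ref{lem:mean} remains valid when we also condition on $\G$.

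The vector $m_0$ is a multiple of $\one$. Rounds of $A$ add multiples of $\one$ to $m_t$, and move rounds of $B$ leave it unchanged. In a correction round of $B$,
$$m_t=m_{t-1}-\frac{\beta_t}2(v_j\delta_j-v_k\delta_k),\qquad
\beta_t:=\E[\theta_t\mid\G]=\frac{m_{t-1}(j)-m_{t-1}(k)}{4R}-r_t,$$
where
$$r_t=\frac1{4R}\,\E\bigl[(\ell^B_{t-1}(j)-\ell^B_{t-1}(k))\,\ind{\tau<t}\bigm|\G\bigr].$$
Since $\|\ell^B_{t-1}\|_1\le5T$, we have $|r_t|\le T\pi$.

Without the term $r_t$, this update replaces coordinates $j$ and $k$ by convex combinations of the two, which cannot increase the gap. The term $r_t$ increases the gap by at most $T\pi$. Hence $\gap(m_t)\le T^2\pi$ for all $t$, and
$$|\beta_t|\le \frac{T^2\pi}{4R}+T\pi\le T^2\pi.$$
The contribution of team $B$ in round $t$ to the second term of \eqref{eq:revenue} is thus at most $\frac12T^2\,\Prob(S_t=B,\ \tau\le T)$ in absolute value. Summing over both teams and all rounds gives $\frac12T^3\,\Prob(\tau\le T)$.

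Finally, the expected revenues of the algorithm and of the continued process differ by at most $T\,\Prob(\tau\le T)\le\frac12T^3\,\Prob(\tau\le T)$.
\end{proof}

\subsubsection{The Teams Work at Comparable Speeds}
It remains to show that the ledgers stay flat. A team can correct only when its own tokens sit on agents with positive values, so we first compare the values that different tokens see. For an interval $I$ of rounds, put
$$W^r(I)=\sum_{t\in I}v_t(X^r_{t-1}),\qquad M=18n,\qquad\Lambda=10\ln T .$$

\begin{lemma}\label{lem:flow}
There is a deterministic partition of the rounds into intervals, called windows, with $\E W^r(I)\le M$ for every window $I$ and token $r$. There is also an event $\mathcal E$ with $\Prob(\mathcal E)\ge1-T^{-4}/2$ on which, for all tokens $r,r'$:
\begin{enumerate}
\item[(i)] $W^r(I)\ge MN/4-4M\Lambda$ if $I$ consists of $N$ consecutive windows other than the last window;
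\item[(ii)] $W^r(I)\le8W^{r'}(I)+35M\Lambda$ for every interval $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
All four tokens are Markov chains with respect to $(\F_t)$, with the same transition matrices. Let $\mu_{s,t}(i)$ be the expectation of $W^r((s,t])$ for a token at $i$ at time $s$.

We first show that $\gap(\mu_{s,t})\le8n$, by backward induction on $s$. Write $f=\mu_{s,t}/8$, $f'=\mu_{s-1,t}/8$ and $a_i=v_s(i)/8$. Then $f'(i)=f(i)+a_i(1+\bar f-f(i))$, and hence
$$f'(i)-f'(l)=(1-a_i-a_l)\bigl(f(i)-f(l)\bigr)+a_i\bigl(1+\bar f-f(l)\bigr)+a_l\bigl(f(i)-\bar f-1\bigr).$$
If $\gap(f)\le n$, then $\bar f-f(l)\le n-1$. The right side is then a convex combination of three numbers that are at most $n$, which completes the induction.

Form the windows greedily. A window starting after time $s$ ends at the first $t$ with $\min_i\mu_{s,t}(i)\ge9n$, or at $T$ if there is no such $t$. For a window $(s,t]$ and $s\le s'\le t$, the Markov property gives
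$$\max_i\mu_{s',t}(i)\le8n+\min_i\mu_{s',t}(i)\le8n+\min_i\mu_{s,t}(i)\le17n+1\le M.$$
Let $W=W^r((s,t])$. Its $k$th power is at most $k!$ times the sum of the products of $k$ of its terms, taken in nondecreasing order of time. The term of round $t'$ is $\F_{t'-1}$-measurable. Summing out the latest factor repeatedly therefore gives $\E_sW^k\le k!M^k$. Consequently
$$\E_se^{W/(2M)}\le2 .$$
If the window is not the last, then $\E_sW\ge M/2$, and so
$$\E_se^{-W/(4M)}\le1-\frac18+\frac1{16}=\frac{15}{16}.$$

Multiply these bounds over a run $I$ of $N$ consecutive windows and apply Markov's inequality. The bound $W^r(I)\le2M(N+\Lambda)$ fails with probability at most $e^{-\Lambda}$. So does the bound in (i), if the run avoids the last window. Let $\mathcal E$ be the event that all these bounds hold. There are at most $T^2$ runs, so $\Prob(\mathcal E^c)\le8T^2e^{-\Lambda}\le T^{-4}/2$.

For (ii), suppose $I$ meets $N+2$ windows, with $N=0$ if it meets fewer than two. Then it contains $N$ consecutive windows other than the last. On $\mathcal E$,
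$$W^r(I)\le2M(N+2+\Lambda)\le8W^{r'}(I)+34M\Lambda+4M,$$
and $\Lambda\ge4$.
\end{proof}

\subsubsection{A Lyapunov Function for the Ledger}
Let $z_t=\tilde\ell^B_t$. For a vector $z$ and positions $X=(X^1,\dots,X^4)$ with $j=X^1$ and $k=X^2$, define
$$g(z,X)=z_j^2+z_k^2-z_jz_k,\qquad d(z,X)=\sum_{r=1}^4z_{X^r}^2 .$$
For $\kappa\in[0,1]$, put
$$V_t=\|z_t\|^2-\frac{g(z_t,X_t)}{2R}+\frac{\kappa\, d(z_t,X_t)}{R}.$$
A single correction need not shrink $\|z_t\|$, even in expectation. The term $g$ compensates for this exactly. The term $d$ will absorb the variance. We also use the $\F_{t-1}$-measurable quantities
$$b_t=\sum_{r=1}^2v_t(X^r_{t-1}),\quad w_t=\sum_{r=1}^4v_t(X^r_{t-1}),\quad q_t=\frac{\|z_{t-1}\|^2}{n},\quad Y_t=\sum_{r=1}^4v_t(X^r_{t-1})\,z_{t-1}(X^r_{t-1})^2 .$$

\begin{lemma}\label{lem:drift}
There is an absolute constant $C\ge1$ such that, for $R\ge5$ and $\kappa\in[0,1]$, the increment $\Delta=V_t-V_{t-1}$ satisfies the following on the event $\{t\le\tau\}$:
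$$\E_{t-1}\Delta\le-\frac{b_tq_t}{16R}+\frac{\kappa(w_tq_t-Y_t)}{8R}+Cw_t,\qquad
\E_{t-1}\Delta^2\le C(Y_t+w_tq_t+w_t),\qquad|\Delta|\le CR .$$
\end{lemma}
\begin{proof}
Write $z=z_{t-1}$, so that $\|z\|\le R$, and let $\xi=\ell^B_t-\ell^B_{t-1}$. Let $i$ be the holder of the selected token. If no token jumps, $\xi$ is a multiple of $\delta_i$ with $\|\xi\|_1\le2v_i$. If the token jumps to $i'$, then $\xi$ is supported on $\{i,i'\}$ and $\|\xi\|_1\le5$. Hence $\E_{t-1}\|\xi\|_1\le3w_t$.

Let $\Delta_g=g(z,X_t)-g(z,X_{t-1})$, and define $\Delta_d$ in the same way. Replacing $z$ by $z_t$ changes $g$ and $d$ by $O(R\|\xi\|_1)$. Since $z\cdot\one=0$, we get
\begin{equation}\label{eq:expand}
\Delta=2z\cdot\xi-\frac{\Delta_g}{2R}+\frac{\kappa\Delta_d}{R}+O(\|\xi\|_1).
\end{equation}
Let $j,k$ be the holders of the tokens of $B$ before the round, and put $D=(z_j-z_k)(v_jz_j-v_kz_k)$. The round is a correction round of $B$ with probability $1/4$, so Lemma~\ref{lem:mean} gives
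$$\E_{t-1}[2z\cdot\xi]=-\frac{D}{16R}.$$
For a uniform destination $i'$, the mean of $z_{i'}$ is $0$ and the mean of $z_{i'}^2$ is $q_t$. Therefore
\begin{align*}
\E_{t-1}\Delta_g&=\frac{v_j}8\bigl(q_t-z_j^2+z_jz_k\bigr)+\frac{v_k}8\bigl(q_t-z_k^2+z_jz_k\bigr)=\frac{b_tq_t-D}{8},\\
\E_{t-1}\Delta_d&=\frac{w_tq_t-Y_t}{8}.
\end{align*}
The terms involving $D$ cancel in \eqref{eq:expand}, which proves the first bound.

Without a jump, \eqref{eq:expand} gives $|\Delta|=O(v_i(|z_i|+1))$. With a jump from $i$ to $i'$, both $|\Delta_g|$ and $|\Delta_d|$ are at most $2R(|z_i|+|z_{i'}|)$, so $|\Delta|=O(|z_i|+|z_{i'}|+1)$. A token at $i$ jumps with probability $v_i/8$, and its destination is uniform. Squaring and summing over the four tokens gives the second bound. The third follows from $\|z\|\le R$.
\end{proof}

From here on $R=\lceil C_0(n+\ln T)\rceil$ with $C_0$ sufficiently large. In particular, $R\ge1152(C+1)n$ and $R\ge18\Lambda$.

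\begin{lemma}\label{lem:tail}
$\Prob(\tau\le T)\le T^{-4}$.
\end{lemma}
\begin{proof}
Take $\kappa=1/288$ and $\lambda=\kappa/(8CR)$. Then $\lambda|\Delta|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and Lemma~\ref{lem:drift}, we obtain on $\{t\le\tau\}$ that
$$\E_{t-1}e^{\lambda\Delta}\le e^{\lambda\rho_t},\qquad\rho_t=-\frac{b_tq_t}{16R}+\frac{\kappa w_tq_t}{4R}+(C+1)w_t .$$
Here the terms involving $Y_t$ have cancelled. Thus, for each fixed $s$, on $\{s<\tau\}$ the process
$$\exp\Bigl(\lambda\Bigl(V_{t\wedge\tau}-V_s-\sum_{s<t'\le t\wedge\tau}\rho_{t'}\Bigr)\Bigr),\qquad t\ge s,$$
is a nonnegative supermartingale that starts at $1$. The probability that it ever reaches $e^{\lambda R^2/2}$ is at most $e^{-\lambda R^2/2}=e^{-\kappa R/(16C)}$.

Suppose that $\mathcal E$ holds, $\tau\le T$ and $\|z_\tau\|>R$. Let $s-1$ be the last time before $\tau$ at which $\|z\|\le R/2$. It exists because $\|z_0\|\le4$. Then $\|z_s\|\le R/2+5$ and $s<\tau$. For $s<t\le\tau$ we have $R^2/(4n)\le q_t\le R^2/n$, and so
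$$\rho_t\le\frac Rn\Bigl(-\frac{b_t}{64}+\frac{w_t}{1152}+\frac{w_t}{1152}\Bigr)=\frac{R}{576n}(w_t-9b_t).$$
Apply Lemma~\ref{lem:flow}(ii) to the pairs of tokens $(3,1)$ and $(4,2)$. It gives $\sum_{s<t\le\tau}(w_t-9b_t)\le70M\Lambda$, and hence
$$\sum_{s<t\le\tau}\rho_t\le3R\Lambda\le R^2/6 .$$
On the other hand, $V_t=\|z_t\|^2+O(R)$ for $t\le\tau$. For large $C_0$ this gives
$$V_\tau-V_s\ge R^2-(R/2+5)^2-O(R)\ge2R^2/3 .$$
So the supermartingale started at $s$ reaches $e^{\lambda R^2/2}$. A union bound over $s$ and the two ledgers yields
$$\Prob(\tau\le T)\le\frac{T^{-4}}2+2Te^{-\kappa R/(16C)}\le T^{-4}$$
when $C_0$ is large enough.
\end{proof}

\begin{lemma}\label{lem:moment}
$\E\bigl[\|z_T\|^2\,\ind{\tau>T}\bigr]=O(nR)$.
\end{lemma}
\begin{proof}
Now take $\kappa=0$. Since $0\le g\le3\|z\|^2$, we have $\|z_t\|^2/2\le V_t\le\|z_t\|^2$. Put $U_t=V_t\,\ind{\tau>t}$ and $\gamma=1/(16nR)$. Then $0\le U_t\le R^2$, and Lemma~\ref{lem:drift} gives
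$$\E_{t-1}U_t\le(1-\gamma b_t)U_{t-1}+Cw_t\qquad\text{for all }t .$$

Group the windows into epochs of $3R$ consecutive windows, where the last epoch may be shorter. For an epoch $(s,s']$ and $s\le t\le s'$, define
$$L_t=\exp\Bigl(\min\Bigl\{1,\ \gamma\sum_{s<t'\le t}b_{t'}\Bigr\}\Bigr)\in[1,e].$$
For $t>s$, the variable $L_t$ is $\F_{t-1}$-measurable and $L_t(1-\gamma b_t)\le L_{t-1}$. Also $\E\sum_{s<t\le s'}w_t\le12MR$. Summing over the epoch gives
\begin{equation}\label{eq:epoch}
\E[L_{s'}U_{s'}]\le\E U_s+O(nR).
\end{equation}
If the epoch is not the last, then on $\mathcal E$ Lemma~\ref{lem:flow}(i) gives
$$\sum_{s<t\le s'}b_t\ge27nR-144n\Lambda\ge16nR,$$
so that $L_{s'}=e$. Moreover $R^2\,\Prob(\mathcal E^c)=O(nR)$, since $R=O(n+\log T)$. Hence
$$\E U_{s'}\le e^{-1}\,\E U_s+O(nR).$$
As $U_0\le16$, it follows that $\E U_s=O(nR)$ at the start of every epoch. For the last epoch, apply \eqref{eq:epoch} with $L_T\ge1$.
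\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
Part (a) follows from Lemmas~\ref{lem:revenue} and~\ref{lem:tail}.

For (b), both centered ledgers have norm at most $R+5$ through round $\tau$. By \eqref{eq:ledger},
\begin{equation}\label{eq:gap}
\gap(u_t)\le2\|\tilde\ell^A_t\|+2\|\tilde\ell^B_t\|+8\le4R+28\qquad(t\le\tau).
\end{equation}
After round $\tau$, a step of Allocate to Min cannot raise the gap above the larger of its current value and $1$.

For (c), on $\{\tau>T\}$ use the first inequality of \eqref{eq:gap}, Lemma~\ref{lem:moment} and the Cauchy--Schwarz inequality. On $\{\tau\le T\}$ use (b) and Lemma~\ref{lem:tail}. Together these give $\E\gap(u_T)=O(\sqrt{nR})=O(n+\sqrt{n\log T})$. \qed

\medskip
The theorem also bounds the poorest agent's total. In addition, independent noise in the valuations does not lower the benchmark.

\begin{corollary}
On every fixed sequence, Cross Audit satisfies
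$$\E\min_iu_T(i)\ge\frac1n\sum_{t=1}^TH(v_t)-O\bigl(n+\sqrt{n\log T}\bigr).$$
If $v_1,\dots,v_T$ are independent random vectors with arbitrary laws on $[0,1]^n$, then this bound and Theorem~\ref{thm:main} hold with $H(\E v_t)$ in place of $H(v_t)$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and $\min_iu_T(i)\ge\bar u_T-\gap(u_T)$. For the second, every estimate above holds for each realization of the sequence, and only the first term of \eqref{eq:revenue} needs a new bound. A token's position before round $t$ is independent of $v_t$. Given the active teams, its law therefore follows the chain of Theorem~\ref{thm:token} for the sequence $\E v_t$, and that theorem applies.
\end{proof}

\section{Conclusion}
We asked what revenue remains available to a cake owner who must be fair on every sequence. The largest attainable per-piece benchmark is the sum of the harmonic means. Against an oblivious adversary, an owner with bandit feedback attains it in expectation up to $1/T$, with a gap that is always $O(n+\log T)$. Against an adaptive adversary, the regret at gap $F$ has order exactly $T/F$ for $2\le F=O(\sqrt{T/n})$.

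We have not proved that the gap in Theorem~\ref{thm:main} is optimal. Two questions remain open: whether bounded regret is compatible with a gap independent of $T$, and whether the linear dependence on $n$ can be made logarithmic.

\end{document}
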